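# THE WEAK CONSTRAINT QUALIFICATION AND SARD'S THEOREM FOR QUADRATIC CONSTRAINTS IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A program with finitely many quadratic constraints has the form

$$\text{Maximize } \{ f(x) \mid g(x)-b \in A_Y \}. \tag{1.1}$$

Here $x$ ranges over a real Banach space $X$, $g:X\to R^m$ is a continuous polynomial of degree at most two, $A_Y\subseteq R^m$ is nonempty, closed and convex, and $b\in R^m$ is the right-hand side. Integral quadratic constraints on a linear control system are of this kind.

Varaiya [1] derived necessary conditions in Banach space under either of two hypotheses: the Kuhn–Tucker constraint qualification KT [2], or the weak constraint qualification W of Arrow, Hurwicz and Uzawa [3]. Both are hard to verify, so one wants to know whether they hold for most $b$.

For smooth constraints on $R^n$, Sard's theorem shows that they do; see Spingarn and Rockafellar [4]. In infinite dimensions Sard's theorem fails, even for a cubic polynomial on $\ell_2$ (Kupka [5]). Clarke [6] obtained multipliers for almost every $b$, but for inequality constraints and a fixed objective, so his result gives no constraint qualification. Lerario, Rizzi and Tiberio [7] gave criteria for the Sard property of polynomial maps on Hilbert space, and counterexamples in every degree $\ge3$. They left degree two open, expecting the Sard property to hold there for every $m$ [7, Remark 3]. It does hold for the quadratic end-point maps of step two Carnot groups [8].

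We show that for quadratic constraints W is typical and KT need not be.

(A) Let $X$ and $m$ be arbitrary. Let $A_Y$ be parabolic in the sense of Def. 2.2, as are polyhedra, second-order cones and semidefinite cones. Then W holds at every feasible point, for every $b$ outside a countable union of compact sets of finite $(m-1)$-dimensional measure. For these $b$, every local solution for every differentiable objective satisfies the multiplier rule. The rule holds in an asymptotic form in general, and in the usual form if $A_Y$ is polyhedral.

(B) If $X$ is separable and $m\le2$, then for almost every $b$ all feasible points are regular. In particular, Sard's theorem holds for quadratic maps from a separable Banach space to the plane.

(C) For each $m\geq3$ there is a weakly sequentially continuous quadratic map $\ell_2\to R^m$ of which every point of $R^m$ is a critical value. With equality constraints, or with inequality constraints, KT fails for every $b$.

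Results (B) and (C) decide the question of [7] in separable spaces: the expectation is correct for $m\le2$ and false for $m\ge3$. Result (A) shows that the consequence of Sard's theorem needed in programming survives. It is false for a single constraint of degree four. We do not decide it for degree three.

Sec. II contains notation and three auxiliary lemmas. In Sec. III we relate W to the index of a quadratic form. Sec. IV contains (A), (B) and (C).

## II. PRELIMINARY RESULTS

We let $B:X\times X\to R^m$ be the bounded symmetric bilinear map for which

$$g(x+z)=g(x)+g'(x)z+B(z,z). \tag{2.1}$$

The Euclidean scalar product and norm are written $\lambda\cdot v$ and $|v|$. The following cones are those of [1].

**Def. 2.1** Let $x$ belong to a subset $A$ of a Banach space. The *local cone* $LC(A,x)$ consists of all limits of sequences $\alpha_n(x_n-x)$, where $\alpha_n\ge0$, $x_n\in A$ and $x_n\to x$. The *local polar* $LP(A,x)$ consists of the continuous linear functionals that are $\le0$ on $LC(A,x)$.

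Since $A_Y$ is convex, $LC(A_Y,y)$ is the closure of the convex cone $\{c(k-y)\mid c\ge0,\ k\in A_Y\}$. Hence $\lambda\in LP(A_Y,y)$ means that $\lambda\cdot(k-y)\le0$ for all $k\in A_Y$.

**Def. 2.2** We call $A_Y$ *parabolic*<sup>1</sup> if for each $y\in A_Y$ and $v\in LC(A_Y,y)$ there is a $w\in R^m$ such that

$$\operatorname{dist}(y+\theta v+\theta^2w,\ A_Y)=o(\theta^2)\quad\text{as }\theta\downarrow0.$$

**Remark 2.1** For a polyhedron take $w=0$. For a second-order cone or the cone of positive semidefinite matrices, take a large multiple of an interior point. Products of parabolic sets are parabolic.

The first lemma is a form of Bárány's colourful Carathéodory theorem [9]. We recall its proof.

**Lemma 2.1** Suppose each of the sets $S_1,\dots,S_m$ generates $R^m$ as a convex cone. Then every $v\in R^m$ can be written as $\sum\alpha_is_i$ with $\alpha_i\ge0$ and $s_i\in S_i$.

**Proof** Replace each $S_i$ by a nonempty finite subset whose cone contains $v$. Choose $s_i\in S_i$ so that the cone generated by $s_1,\dots,s_m$ is as close to $v$ as possible, and let $w$ be its point nearest to $v$.

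Suppose $u=v-w\ne0$. Then $w$ is a nonnegative combination of those $s_i$ that are orthogonal to $u$. By Carathéodory's theorem $m-1$ of them suffice, so some index $i$ is not needed. Since $u\cdot v=|u|^2>0$, some $s\in S_i$ has $u\cdot s>0$. Replacing $s_i$ by $s$ brings the cone closer to $v$, a contradiction. Q.E.D.

The next two lemmas are used only for (C). Buczolich [10] found a $C^1$ function of two variables whose tangent planes fill an open set. We need such a function with a Hölder continuous gradient.

**Lemma 2.2** There is an $F\in C^{1,1/6}(R^2)$, supported in $S=[0,1]^2$, such that

$$\mathcal T=\{(\nabla F(t),\ F(t)-t\cdot\nabla F(t))\mid t\in S\}$$

contains the box $Q=[-1,1]^2\times[-256,256]$.

**Proof** Divide $S$ into $32^2=1024$ equal square cells. Let $S_j=c_j+S/64$ be the square concentric with the $j$-th cell. Let $\chi_j$ be a smooth function, supported inside that cell and equal to 1 near $S_j$. Let $(a_j,\beta_j)$ run through the 1024 elements of

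$$\{-\tfrac12,\tfrac12\}^2\times\{-255,-253,\dots,253,255\}.$$

Put

$$F_0(\tau)=\sum_j\chi_j(\tau)(a_j\cdot\tau+\beta_j),\qquad F_{k+1}(\tau)=\frac1{128}\sum_jF_k(64(\tau-c_j)),\qquad F=\sum_{k\ge0}F_k .$$

The terms in the sum defining $F_{k+1}$ have disjoint supports. Hence $|\nabla F_k|\le C2^{-k}$ and $|D^2F_k|\le C32^k$. Therefore

$$|\nabla F(\tau)-\nabla F(\tau')|\le C\sum_k\min\{2^{-k},\,32^k|\tau-\tau'|\}\le C'|\tau-\tau'|^{1/6}.$$

Near $S_j$ we have $F(\tau)=a_j\cdot\tau+\beta_j+F(64(\tau-c_j))/128$. Computing the tangent plane at $c_j+t/64$ from the one at $t$ gives $\psi_j(\mathcal T)\subseteq\mathcal T$, where

$$\psi_j(p,\gamma)=\Big(a_j+\frac p2,\ \ \beta_j+\frac{\gamma}{128}-\frac{c_j\cdot p}{2}\Big).$$

Each $\psi_j$ has Lipschitz constant at most $3/4$ for the norm $4|p|_\infty+|\gamma|$.

Also $Q\subseteq\bigcup_j\psi_j(Q)$. Indeed, given $(p',\gamma')\in Q$, choose $j$ with $|p'-a_j|_\infty\le\frac12$ and $|\gamma'-\beta_j|\le1$. Put $p=2(p'-a_j)$ and $\gamma=128(\gamma'-\beta_j+c_j\cdot p/2)$. Then $(p,\gamma)\in Q$ and $\psi_j(p,\gamma)=(p',\gamma')$.

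It follows that $d=\sup_Q\operatorname{dist}(\cdot,\mathcal T)$ satisfies $d\le\frac34d$. So $d=0$, and $Q\subseteq\mathcal T$ because $\mathcal T$ is compact. Q.E.D.

We now place functions of this kind in a Hilbert space in which one can divide by $\tau-t$. A related division is used in the study of operator Lipschitz functions of two variables [11].

**Lemma 2.3** There are a set $\Omega\subset(0,1)^2$, separable Hilbert spaces $H_2\subseteq H_1$ of functions on $\Omega$, and a function $h\in H_2$ with the following properties.

(a) The inclusion $H_2\to H_1$ is compact, and $1\in H_2$. Multiplication by either coordinate $\tau_1,\tau_2$ is bounded on $H_2$. Each evaluation $\delta_t$, $t\in\Omega$, is bounded on $H_1$.

(b) For each $b\in R^3$ there are $t\in\Omega$ and $v_1,v_2\in H_2$ such that

$$h(\tau)=h(t)+(\tau_1-t_1)v_1(\tau)+(\tau_2-t_2)v_2(\tau)\quad\text{for all }\tau\in\Omega, \tag{2.2}$$

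$$b=\big(v_1(t),\ v_2(t),\ h(t)-t_1v_1(t)-t_2v_2(t)\big). \tag{2.3}$$

**Proof** For $n\ge1$ let $D_n=[4^{-n},2\cdot4^{-n}]^2$, and let $\Omega=\bigcup D_n$. Each $D_n$ is at a positive distance from the union of the others. With $F$ as in Lemma 2.2, put

$$h_n(\tau)=M_nF(4^n\tau-(1,1)).$$

The set of vectors $(\nabla h_n(t),\,h_n(t)-t\cdot\nabla h_n(t))$, $t\in D_n$, is the image of $\mathcal T$ under the invertible linear map $(p,\gamma)\mapsto M_n(4^np,\ \gamma-p_1-p_2)$. Choose $M_n$ so large that this image contains $[-n,n]^3$. Let $h=h_n$ on $D_n$.

Fix $1<s_1<s_2<7/6$. Let $H^s(D_n)$ be the space of restrictions to $D_n$ of functions in the Sobolev space $H^s(R^2)$, with the quotient norm. We use these standard facts for $s=s_1,s_2$:

- $H^s(R^2)$ embeds in the bounded continuous functions.
- The $C^{1,1/6}$ functions supported in a fixed ball embed continuously in $H^s(R^2)$.
- Multiplication by a smooth function with bounded derivatives of order $\le2$ is bounded on $H^s(R^2)$, and hence uniformly bounded on the $H^s(D_n)$.
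- The inclusion $H^{s_2}(D_n)\to H^{s_1}(D_n)$ is compact and has norm at most 1.

Define $H_2$ and $H_1$ by the norms

$$\|v\|_{H_2}^2=\sum_n\epsilon_n^2\|v\|^2_{H^{s_2}(D_n)},\qquad \|v\|_{H_1}^2=\sum_n(\epsilon_n/n)^2\|v\|^2_{H^{s_1}(D_n)},$$

where the $\epsilon_n>0$ are so small that $1$ and $h$ belong to $H_2$. The four facts give (a).

Given $b$, choose $n$ and $t\in D_n$ with $b=(\nabla h_n(t),\,h_n(t)-t\cdot\nabla h_n(t))$. Put

$$\rho(\tau)=h(\tau)-h(t)-\nabla h_n(t)\cdot(\tau-t),\qquad v_i(\tau)=\partial_ih_n(t)+\rho(\tau)\frac{\tau_i-t_i}{|\tau-t|^2},$$

where the last term is taken to be 0 at $\tau=t$. Then (2.2) and (2.3) hold. It remains to show that the last term belongs to $H_2$.

We have $\rho\in H_2$ by (a). On $\Omega\setminus D_n$, the factor $(\tau_i-t_i)/|\tau-t|^2$ agrees with a smooth function having bounded derivatives. So only $D_n$ needs attention.

On $D_n$, $\rho$ is the restriction of a $C^{1,1/6}$ function on $R^2$, again denoted by $\rho$, that vanishes with its gradient at $t$. Choose a smooth $\phi$, supported in an annulus, with $\sum_{k\ge0}\phi(2^k\sigma)=1$ for $0<|\sigma|\le1$. Then on $D_n$,

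$$\rho(\tau)\frac{\tau_i-t_i}{|\tau-t|^2}=\sum_{k\ge0}2^{-k/6}\,w_k(2^k(\tau-t)),\qquad w_k(\sigma)=2^{7k/6}\rho(t+2^{-k}\sigma)\,\phi(\sigma)\frac{\sigma_i}{|\sigma|^2}.$$

The $w_k$ have a common compact support and are bounded in $C^{1,1/6}$. Hence they are bounded in $H^{s_2}(R^2)$. The Fourier transform gives

$$\|w(2^k\,\cdot)\|_{H^s(R^2)}\le2^{k(s-1)}\|w\|_{H^s(R^2)}.$$

Since $s_2-1<1/6$, the series converges in $H^{s_2}(R^2)$. Q.E.D.

## III. CONSTRAINT QUALIFICATION

Let $A_X(b)=\{x\mid g(x)-b\in A_Y\}$. For $x\in A_X(b)$ we always write $y=g(x)-b$.

**Def. 3.1** Let $AD(x)$ be the set of right derivatives at $\theta=0$ of continuous arcs $x(\theta)\in A_X(b)$, $0\le\theta\le1$, with $x(0)=x$. Its elements are the *attainable directions*. Let

$$L(x)=\{z\in X\mid g'(x)z\in LC(A_Y,y)\}.$$

We say that *KT holds at $x$* if $AD(x)=L(x)$. We say that *W holds at $x$* if the closed convex hull of $AD(x)$ is $L(x)$.

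One always has $AD(x)\subseteq LC(A_X(b),x)\subseteq L(x)$ [1, Lemma 3.3], and $L(x)$ is closed and convex.

**Def. 3.2** The set of *singular multipliers* at $x\in A_X(b)$ is

$$\Lambda(x)=\{\lambda\in LP(A_Y,y)\mid |\lambda|=1,\ \lambda\cdot g'(x)=0\}.$$

The point $x$ is *regular*<sup>2</sup> if $\Lambda(x)$ is empty. The *index* of $\lambda\in R^m$ is the supremum of the dimensions of the subspaces of $X$ on which $\lambda\cdot B(z,z)$ is negative definite.

The proof of (A) has two parts. Singular multipliers of finite index occur for very few $b$, and those of infinite index do not obstruct W. The first part is a Sard theorem for critical points of finite index. Its last step adapts Minty's parametrization of monotone sets [12].

**Lemma 3.1** Let $\Sigma$ be the set of $b$ for which some $x\in A_X(b)$ has a singular multiplier of finite index. Then $\Sigma$ is contained in a countable union of compact sets of finite $(m-1)$-dimensional Hausdorff measure.

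**Proof** Fix an integer $k\ge0$, and let $\Lambda_k$ be the set of unit vectors of index $k$. Each point of $\Lambda_k$ has a relative neighborhood $U\subseteq\Lambda_k$, a $k$-dimensional subspace $N\subseteq X$ and a number $c>0$ such that

$$\lambda\cdot B(n,n)\le-c\|n\|^2\qquad(\lambda\in U,\ n\in N).$$

Since $\Lambda_k\subseteq R^m$, countably many such $U$ cover it. Fix one of them, and fix an integer $r$.

Let $E$ be the set of pairs $(b,\lambda)$ such that $|b|\le r$ and $\lambda\in U\cap\Lambda(x)$ for some $x\in A_X(b)$ with $\|x\|\le r$. It suffices to treat the $b$ that occur in $E$, and we may assume $E$ is nonempty. Let $M$ bound $\|g'(x)\|$ for $\|x\|\le r$, and put $C=M^2/(4c)$.

Claim:

$$\lambda\cdot(b'-b)\ge-C|\lambda-\lambda'|^2\qquad\text{for }(b,\lambda),(b',\lambda')\in E. \tag{3.1}$$

Let $x,x'$ be corresponding points and put $d=x'-x$. We have $\lambda\cdot g'(x)=0$ and $\lambda\cdot(y'-y)\le0$. So (2.1) gives

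$$\lambda\cdot(b'-b)\ge\lambda\cdot B(d,d).$$

Because $\lambda\cdot B$ is definite on $N$, we can write $d=n+e$ with $n\in N$ and $\lambda\cdot B(e,N)=0$. Then $\lambda\cdot B(e,e)\ge0$, since otherwise the index of $\lambda$ would exceed $k$. Therefore $\lambda\cdot B(d,d)\ge\lambda\cdot B(n,n)$. Moreover,

$$2\lambda\cdot B(n,n)=2\lambda\cdot B(d,n)=\lambda\cdot(g'(x')-g'(x))n=(\lambda-\lambda')\cdot g'(x')n .$$

Hence

$$c\|n\|^2\le-\lambda\cdot B(n,n)\le\tfrac12M|\lambda-\lambda'|\,\|n\|.$$

This gives $\|n\|\le M|\lambda-\lambda'|/(2c)$, and then $-\lambda\cdot B(n,n)\le C|\lambda-\lambda'|^2$. The claim follows.

For $(b,\lambda)\in E$ put $a=b-2C\lambda$. Since $2(1-\lambda\cdot\lambda')=|\lambda-\lambda'|^2$, (3.1) says that $\lambda\cdot(a'-a)\ge0$ for any two elements of $E$.

Let $D$ be the closed convex hull of all the points $a$. It is compact, and its nearest point map $\pi$ is Lipschitz. The last inequality shows that $w=a-\lambda$ satisfies $\pi(w)=a$. Thus

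$$\operatorname{dist}(w,D)=1,\qquad b=\pi(w)+2C(\pi(w)-w).$$

So $b$ lies in a fixed Lipschitz image of the boundary of the convex body $\{w\mid\operatorname{dist}(w,D)\le1\}$. That image is compact and has finite $(m-1)$-dimensional measure. Q.E.D.

The second part uses a known principle: forms of large index have regular zeros, and regular zeros are tangent directions. It is due to Avakov [13], Agrachev and Sarychev [14], and Arutyunov [15]. We prove a version for convex $A_Y$ that yields arcs.

**Lemma 3.2** Let $x\in A_X(b)$, and suppose every $\lambda\in\Lambda(x)$ has infinite index. Let $G$ be the convex cone

$$G=\{g'(x)\xi-c(k-y)\mid\xi\in X,\ c\ge0,\ k\in A_Y\}.$$

Then for every subspace $Z\subseteq X$ of finite codimension and every $v\in R^m$, there is an $e\in Z$ with $v\in B(e,e)+G$. If $x$ is regular, we can take $e=0$.

**Proof** For each $\lambda\in\Lambda(x)$, the form $\lambda\cdot B$ takes a negative value on every subspace of finite codimension. Since $\Lambda(x)$ is compact, there is a finite set $P_1\subseteq Z$ such that each $\lambda\in\Lambda(x)$ has $\lambda\cdot B(e,e)<0$ for some $e\in P_1$. If $x$ is regular, take $P_1$ empty.

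The set $S_1=G\cup\{B(e,e)\mid e\in P_1\}$ generates $R^m$ as a convex cone. For otherwise some unit vector $\lambda$ is nonnegative on $S_1$. Nonnegativity on $G$ means that $\lambda\in\Lambda(x)$, and this contradicts the choice of $P_1$.

Repeat the construction to get $P_2,\dots,P_m$ and $S_2,\dots,S_m$. Choose $P_i$ in the subspace

$$\{e\in Z\mid B(e,e')=0\text{ for all }e'\in P_1\cup\dots\cup P_{i-1}\},$$

which has finite codimension. By Lemma 2.1,

$$v\in\sum_{i\in I}\alpha_iB(e_i,e_i)+G$$

for some $I\subseteq\{1,\dots,m\}$, $\alpha_i\ge0$ and $e_i\in P_i$. Take $e=\sum_{i\in I}\sqrt{\alpha_i}\,e_i$. Q.E.D.

**Theorem 3.1** Let $A_Y$ be parabolic and let $x\in A_X(b)$.

(a) If every $\lambda\in\Lambda(x)$ has infinite index, then each $z\in L(x)$ is the midpoint of two attainable directions. In particular W holds at $x$.

(b) If $x$ is regular, then KT holds at $x$.

**Proof** Put $T=g'(x)$ and $v=Tz$, and let $w$ be given by Def. 2.2. Let $k(\theta)$ be the point of $A_Y$ nearest to $y+\theta v+\theta^2w$. Then $k(\theta)$ is continuous and

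$$k(\theta)=y+\theta v+\theta^2w+o(\theta^2).$$

Let $a_1,\dots,a_m$ be the standard basis of $R^m$, and let $a_{m+i}=-a_i$. Using Lemma 3.2, choose successively $e_i,\xi_i\in X$, $c_i\ge0$ and $k_i\in A_Y$, for $1\le i\le2m$, such that

$$Te_i=0,\qquad B(e_i,z)=0,\qquad B(e_i,e_j)=0\quad(j<i),$$

$$a_i=B(e_i,e_i)+T\xi_i-c_i(k_i-y).$$

Choose $s^0\in(0,\infty)^{2m}$ with $\sum s_i^0a_i=w-B(z,z)$, and fix a sign $\pm$. For $s$ near $s^0$ and small $\theta\ge0$, put

$$\zeta(s)=z\pm\sum\sqrt{s_i}\,e_i,\qquad\xi(s)=\sum s_i\xi_i,$$

$$x(\theta,s)=x+\theta\zeta(s)+\theta^2\xi(s),\qquad y(\theta,s)=k(\theta)+\theta^2\sum s_ic_i(k_i-k(\theta)).$$

By convexity $y(\theta,s)\in A_Y$. Also $T\zeta=v$ and $B(\zeta,\zeta)=B(z,z)+\sum s_iB(e_i,e_i)$. So (2.1) gives

$$g(x(\theta,s))-b-y(\theta,s)=\theta^2\Big[\sum(s_i-s_i^0)a_i+\rho(\theta,s)\Big], \tag{3.2}$$

where

$$\rho(\theta,s)=2\theta B(\zeta,\xi)+\theta^2B(\xi,\xi)+\sum s_ic_i(k(\theta)-y)+\frac{y+\theta v+\theta^2w-k(\theta)}{\theta^2}.$$

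Set $\rho(0,s)=0$. Then $\rho$ and $\partial\rho/\partial s$ are continuous in $(\theta,s)$ and vanish at $\theta=0$.

Keep $s_i=s_i^0$ for $i>m$. The contraction mapping principle, with $\theta$ as a parameter, gives a continuous $s(\theta)$ on some interval $[0,\theta_0]$ such that $s(0)=s^0$ and the bracket in (3.2) vanishes. Thus $x(\theta,s(\theta))$ is a continuous arc in $A_X(b)$. Extend it as a constant for $\theta>\theta_0$. Its right derivative at 0 is

$$z\pm\sum\sqrt{s_i^0}\,e_i .$$

The two signs give (a). If $x$ is regular, all the $e_i$ can be taken to be 0, which gives (b). Q.E.D.

## IV. MAIN RESULTS

We first prove (A). No separability or compactness is assumed.

**Theorem 4.1** Let $X$ be a real Banach space, $g:X\to R^m$ a continuous polynomial of degree at most two, and $A_Y\subseteq R^m$ a parabolic closed convex set. There is a set $\Sigma\subseteq R^m$, contained in a countable union of compact sets of finite $(m-1)$-dimensional measure, such that the following hold for every $b\notin\Sigma$.

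(a) W holds at every point of $A_X(b)$.

(b) If $x$ is a local solution of (1.1) for any $f$ that is differentiable<sup>3</sup> at $x$, then

$$f'(x)\in\overline{\{\lambda\cdot g'(x)\mid\lambda\in LP(A_Y,y)\}}. \tag{4.1}$$

(c) If in addition $A_Y$ is polyhedral, there is a $y^*\in-LP(A_Y,y)$ such that

$$f'(x)+y^*\cdot g'(x)=0. \tag{4.2}$$

In particular, $\Sigma$ has Lebesgue measure zero and is of first category.

**Proof** (a) Take $\Sigma$ from Lemma 3.1 and apply Theorem 3.1 (a).

(b) We argue as in [1]. Optimality gives $f'(x)z\le0$ for $z\in AD(x)$. By (a), the same holds for $z\in L(x)$. The right side of (4.1) is a closed convex cone in a finite-dimensional subspace of $X^*$, so it is weak\* closed. If (4.1) were false, some $z\in X$ would satisfy

$$f'(x)z>0\ge\lambda\cdot g'(x)z\quad\text{for all }\lambda\in LP(A_Y,y).$$

The second inequality says that $z\in L(x)$, which contradicts the first.

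(c) The cone in (4.1) is finitely generated, so the closure can be omitted. Q.E.D.

**Remark 4.1** The size of $\Sigma$ is optimal. For $g(x)=(x_1^2,x_2,\dots,x_m)$ on $R^m$ and $A_Y=\{0\}$, W fails whenever $b_1=0$.

With at most two constraints, even singular multipliers of infinite index are rare.

**Theorem 4.2** Let $X$ be a separable Banach space and let $m\le2$. Let $g:X\to R^m$ be a continuous polynomial of degree at most two, and let $A_Y\subseteq R^m$ be closed and convex. Then for almost every $b$, every point of $A_X(b)$ is regular. If $A_Y$ is parabolic, KT holds at all these points.

**Proof** The last assertion follows from the first by Theorem 3.1 (b). Put

$$\Gamma(x,x')=g(x)+\tfrac12g'(x)(x'-x)=\tfrac12\big[g(x)+g(x')-B(x'-x,x'-x)\big].$$

This function is continuous and symmetric, and $\Gamma(x,x)=g(x)$.

Let $m=1$. The symmetry of $\Gamma$ shows that $g$ has at most one critical value. At a nonregular point $y$ is an end point of $A_Y$. So at most two $b$ are exceptional.

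Let $m=2$. We may exchange the coordinates, and we may replace $(g,A_Y,b)$ by $(-g,-A_Y,-b)$. It is therefore enough to treat multipliers that are positive multiples of $\lambda_t=(t,1)$ with $|t|\le1$. Let

$$\mathcal C=\{(t,x,y)\in[-1,1]\times X\times A_Y\mid\lambda_t\cdot g'(x)=0,\ \lambda_t\in LP(A_Y,y)\}.$$

This is a complete separable metric space. We must show that the points $b=g(x)-y$ arising from $\mathcal C$ form a null set.

For two triples in $\mathcal C$ we have

$$\lambda_t\cdot\Gamma(x,x')=\lambda_t\cdot g(x),\qquad\lambda_{t'}\cdot\Gamma(x,x')=\lambda_{t'}\cdot g(x'),$$

$$(t-t')y_1'\le\lambda_t\cdot y-\lambda_{t'}\cdot y'\le(t-t')y_1 .$$

Consequently

$$\lambda_t\cdot b-\lambda_{t'}\cdot b'=(t-t')\big(\Gamma_1(x,x')-\eta\big) \tag{4.3}$$

for some $\eta$ between $y_1$ and $y_1'$. In particular $tb_1+b_2$ depends only on $t$. Call it $\beta(t)$.

Fix $\epsilon>0$. By continuity and separability, $\mathcal C$ is covered by open subsets $\mathcal C_1,\mathcal C_2,\dots$ with numbers $p_j$ such that

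$$|\Gamma_1(x,x')-\eta-p_j|\le\epsilon$$

for any two triples in $\mathcal C_j$ and any $\eta$ between $y_1$ and $y_1'$. Taking the two triples equal gives $|b_1-p_j|\le\epsilon$ on $\mathcal C_j$.

Let $T_j$ be the projection of $\mathcal C_j$ on the $t$-axis. It is an analytic set, hence Lebesgue measurable. By (4.3),

$$|\beta(t)-\beta(t')-p_j(t-t')|\le\epsilon|t-t'|\qquad(t,t'\in T_j). \tag{4.4}$$

If $|p_i-p_j|>2\epsilon$, (4.4) shows that $T_i\cap T_j$ has at most one point. Discard the countably many $t$ that occur in this way. The corresponding $b$ lie on countably many lines. For any remaining $t\in T_j$, every triple of $\mathcal C$ with first entry $t$ satisfies $|b_1-p_j|\le3\epsilon$.

Let $I$ be an interval containing a point $t_0\in T_j$. By (4.4), the $b$ arising from the remaining $t\in I\cap T_j$ satisfy

$$|b_1-p_j|\le3\epsilon,\qquad|t_0b_1+b_2-\beta(t_0)|=|\beta(t)-\beta(t_0)-(t-t_0)b_1|\le4\epsilon|I|.$$

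So they lie in a parallelogram of area $48\epsilon^2|I|$.

The sets $T_j\setminus\bigcup_{i<j}T_i$ are disjoint measurable subsets of $[-1,1]$. Cover each by intervals, so that all the intervals together have total length at most 3. The set of $b$ then has outer measure at most $144\epsilon^2$. Since $\epsilon$ was arbitrary, it is null. Q.E.D.

**Remark 4.2** Separability is needed here. On $\ell_2([0,1])$ let $g(x)=(\sum_tx_t^2,\ \sum_ttx_t^2)$. Every multiple of a coordinate vector is a critical point, and the corresponding values fill a sector.

With three constraints the conclusion of Theorem 4.2 can fail for every $b$.

**Theorem 4.3** For each $m\ge3$ there is a continuous polynomial $g:\ell_2\to R^m$ of degree two with the following properties.

(a) The components of $B$ are given by compact operators. Hence $g$ and $g'$ carry weakly convergent sequences to norm convergent ones.

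(b) Every $b\in R^m$ is a critical value of $g$.

(c) Let $A_Y$ be $\{0\}$ or the nonpositive orthant. For every $b\in R^m$ there is an $x\in A_X(b)$ with $LC(A_X(b),x)\ne L(x)$. In particular KT fails at $x$.

**Proof** First let $m=3$, and take $\Omega,H_1,H_2,h$ from Lemma 2.3. Let

$$U=\{u\in H_1^*\mid\langle u,1\rangle=0\},\qquad X=U\times H_2\times H_2\times R .$$

Then $X$ is a separable infinite-dimensional Hilbert space, which we identify with $\ell_2$.

Fix $t^0\in\Omega$. For $x=(u,v_1,v_2,\sigma)$ put $\mu=\delta_{t^0}+u$, and define

$$g(x)=\big(\langle\mu,v_1\rangle,\ \ \langle\mu,v_2\rangle,\ \ \langle\mu,\,h-\tau_1v_1-\tau_2v_2\rangle+\sigma^2\big).$$

This is a continuous polynomial of degree two. Apart from $\sigma^2$, its quadratic terms factor through the compact inclusion $H_2\to H_1$. This proves (a).

Given $b$, take $t,v_1,v_2$ from Lemma 2.3 (b), and put

$$x=(\delta_t-\delta_{t^0},\,v_1,\,v_2,\,0),\qquad\lambda=(t_1,t_2,1).$$

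At this point $\mu=\delta_t$, so $g(x)=b$ by (2.3). As a function on $X$,

$$\lambda\cdot g=\big\langle\mu,\ h-(\tau_1-t_1)v_1-(\tau_2-t_2)v_2\big\rangle+\sigma^2 .$$

Its partial derivatives all vanish at $x$:

- The derivative in $v_i$ vanishes because $\delta_t$ annihilates every multiple of $\tau_i-t_i$.
- The derivative in $u$ vanishes because, by (2.2), $\mu$ is paired with the constant function $h(t)$, and $U$ annihilates constants.
- The derivative in $\sigma$ vanishes because $\sigma=0$.

Thus $\lambda\cdot g'(x)=0$, which proves (b).

The coordinates of $\lambda$ are nonnegative. So for either choice of $A_Y$, every $x'\in A_X(b)$ satisfies

$$\lambda\cdot B(x'-x,x'-x)=\lambda\cdot(g(x')-b)\le0 .$$

It follows that $\lambda\cdot B(z,z)\le0$ for all $z\in LC(A_X(b),x)$. But $z=(0,0,0,1)$ satisfies $g'(x)z=0$ and $\lambda\cdot B(z,z)=1$. So this $z$ belongs to $L(x)$ and not to the local cone. This proves (c).

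For $m>3$, use the map $(x,w)\mapsto(g(x),w)$ on $X\times R^{m-3}$, and extend $\lambda$ by zeros. Q.E.D.

Combining the three theorems gives the complete picture for equality constraints.

**Corollary 4.1** Let $X=\ell_2$ and $A_Y=\{0\}\subset R^m$, and let $g$ range over the continuous polynomials of degree at most two.

(a) The critical values of every such $g$ form a null set if and only if $m\le2$.

(b) For every such $g$, KT holds throughout $A_X(b)$ for almost every $b$, if and only if $m\le2$.

(c) For every $m$ and every such $g$, W holds throughout $A_X(b)$ for almost every $b$.

Finally, a variant of Kupka's construction [5] shows that Theorem 4.1 does not extend to degree four, even with one constraint.

**Example 4.1** Let $\phi(s)=7s^2-10s^3+4s^4$. Then $\phi\ge0$, and $\phi$ has nondegenerate local minima at 0 and 1, with values 0 and 1. Choose $c,\delta>0$ such that

$$\phi(s)-\phi(s_0)\ge c(s-s_0)^2\qquad\text{for }s_0\in\{0,1\},\ |s-s_0|\le\delta.$$

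Let $r=2^{-1/5}$ and $A_Y=\{0\}$, and put

$$g(x)=\sum_{n\ge1}2^{-n}\phi(x_n/r^n).$$

This is a continuous polynomial of degree four on $\ell_2$.

Write $b\in[0,1]$ as $\sum2^{-n}\epsilon_n$ with $\epsilon_n\in\{0,1\}$, and put $x_n=\epsilon_nr^n$. Then $g(x)=b$ and $g'(x)=0$.

Suppose $g(x+d)=b$ and $|d_1|\le\delta r$. The $n$-th term of $g(x+d)-g(x)$ can be negative only if $|d_n|>\delta r^n$. In that case it is at least $-2^{-n}\ge-\delta^{-5}|d_n|^5$. Hence

$$\frac{c\,d_1^2}{2r^2}\le\delta^{-5}\|d\|^5 ,$$

so that $d_1\le\|d\|^2$ when $d$ is small.

Thus $x$ is a local solution of (1.1) for the objective $f(x+d)=d_1-\|d\|^2$, although $f'(x)\ne0=g'(x)$. All three conclusions of Theorem 4.1 therefore fail for every $b\in[0,1]$.

## FOOTNOTES

1. For convex sets this amounts to nonemptiness of the inner second-order tangent sets. It is implied by parabolic derivability in the sense of [16, Ch. 13].

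2. This is Robinson's condition. For $A_Y=\{0\}$ it says that $g'(x)$ is onto. For equalities and inequalities together it is the Mangasarian–Fromovitz condition.

3. Derivatives are taken in the sense of Fréchet.
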